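# Margin Hierarchies that Cannot be Chosen in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classical structural risk minimization needs a hierarchy of classes specified before the sample is seen, whereas margin bounds use a hierarchy that depends on the sample. For the margins of the perceptron and of Winnow this dependence is dispensable, since a hierarchy chosen in advance, at random if necessary, does essentially as well. We show that in general it is not.

Consider hyperplanes with a fixed margin in the trace norm, on symmetric $n\times n$ matrices of spectral norm at most one. Margin bounds certify such a classifier from $O(\log n)$ examples. We prove that for any rule which chooses a class of VC dimension at most $d\ge1$, using random bits and $k$ labelled examples, there is a large margin distribution on which the best member of the class has expected error at least $1/2-O(2^kd/\sqrt n)$. The class may consist of arbitrary classifiers. For $k=0$ the resulting requirement that $d$ have order $\sqrt n$ is tight.

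We then consider inputs in a unit ball of unknown centre in a Banach space of type 2, where margin bounds are dimension-free. Here a randomly chosen class of bounded VC dimension can replace the margin if and only if the space is isomorphic to a Hilbert space.

**Keywords:** Structural Risk Minimization, Data-Dependent Hierarchies, Large Margin, Vapnik-Chervonenkis Dimension, Trace Norm, Random Projection, Type and Cotype.

## 1 Introduction

In structural risk minimization (SRM) the learner is given classes
$$H_1\subseteq H_2\subseteq\cdots,\qquad \mathrm{VCdim}(H_d)\le d,$$
and pays for a hypothesis according to the first class containing it. The classes must be specified before the data arrive. Grading hyperplanes by their margin on the sample breaks this rule. That was the motive for the theory of data-dependent hierarchies of Shawe-Taylor, Bartlett, Williamson and Anthony [23].

Their results show that the rule can safely be broken. They leave open whether it has to be. Some other hierarchy, chosen in advance and perhaps not made of hyperplanes, might contain an accurate classifier at a low level whenever the data have a large margin.

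For the two margins mentioned in [23] this is what happens. For the Euclidean margin $\gamma$, take the hyperplanes in a random projection to $O(\gamma^{-2})$ dimensions [6]. For the margin of Winnow on $n$ attributes, take the votes of $O(\gamma^{-2})$ attributes [22], a class of VC dimension $O(\gamma^{-2}\log n)$. At any fixed accuracy, both dimensions match those in the corresponding margin bounds.

This paper exhibits linear margins for which no such replacement exists. Section 2 describes the model. We let the hierarchy depend on random bits, and also on a pilot sample of $k$ labelled examples, as is done when a prior is learned from part of the data [4].

Sections 3 to 5 concern the trace norm margin, which underlies the matrix version of Winnow [26] and the learning of quantum states [1]. For a fixed margin and accuracy, $O(\log n)$ examples suffice for learning. Our main result, Theorem 4.3, shows that a hierarchy chosen from $k$ examples must be followed to a level of order $2^{-k}\sqrt n$. So SRM over any hierarchy chosen in advance needs exponentially more examples than the margin bound does. Moreover, a level polylogarithmic in $n$ is possible only if the hierarchy depends on a constant fraction of the number of examples needed to solve the whole problem.

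In Section 6 we treat general normed spaces, with the inputs in a ball whose centre is not known, as in Theorem 4.1 of [23]. We show that among spaces of type 2 the success of random projection characterizes Hilbert space. In all the others, no random class of bounded VC dimension keeps any fixed advantage over guessing.

Two lines of earlier work are close to ours. The first concerns a single fixed class. Alon, Hanneke, Holzman and Moran [3] constructed a learnable class of partial concepts that no VC class of total concepts extends, and asked about large margin hyperplanes. Bourneuf, Kiladjian and Thomassé [10] recently proved that in this case too the VC dimension of an extension must grow with the ambient dimension. Random projection shows that their obstruction disappears once random classes and small errors are allowed.

The second line concerns random *finite* classes, whose size is governed by one-way communication complexity [12]. For these, with $k=0$ and a suitable constant margin, a bound $\log|H|=\Omega(\sqrt n)$ follows from the separation of quantum and classical communication by Gavinsky, Kempe, Kerenidis, Raz and de Wolf [13]. Such a bound says nothing about VC dimension. Thresholds on the line have VC dimension one and cannot be replaced by random finite classes of bounded size [12]. Our lower bound covers both kinds of class, as well as the random linear representations of Kamath, Montasser and Srebro [17].

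We write $\log$ for logarithms to base 2. The letters $C$ and $c$ denote positive absolute constants whose values may change, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

## 2 Hierarchies Chosen in Advance

Labels are $\pm1$. For a distribution $P$ on $\mathcal X\times\{\pm1\}$ and a class $H\subseteq\{\pm1\}^{\mathcal X}$, put
$$\mathrm{er}_P(h)=P\{h(x)\ne y\},\qquad \mathrm{er}_P(H)=\min_{h\in H}\mathrm{er}_P(h).$$
All data distributions will have finite support. This strengthens the lower bounds and lets us admit arbitrary classifiers.

**Definition 2.1** *A* $(k,d)$-rule *assigns to each sample $S$ of $k$ labelled examples, and each value $\omega$ of a random seed, a nonempty class $H=H(S,\omega)$ of VC dimension at most $d$. The restriction of $H$ to any finite set must depend measurably on $\omega$.*

*For a family $\mathcal P$ of distributions, $D_k(\mathcal P,\epsilon)$ is the least $d$ for which some $(k,d)$-rule satisfies*
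$$\mathbb E\,\mathrm{er}_P(H)\le\epsilon\quad\text{for all }P\in\mathcal P,$$
*where $S\sim P^k$ is independent of $\omega$. It is infinite if there is no such $d$.*

The $d$th level of a hierarchy chosen from $k$ examples is a $(k,d)$-rule. The definition asks only that the class contain a good hypothesis, and does not ask that anyone find it.

We use freely the fact that composing every member of a class with one fixed map of the inputs cannot increase its VC dimension. We also need two standard results.

**Lemma 2.2** *Let $\Phi$ be a class of $\pm1$-valued functions of VC dimension at most $d$.*

1. *(Haussler [16]) If any two members of a subset of $\Phi$ disagree with probability at least $\delta$ under some measure, the subset has at most $e(d+1)(2e/\delta)^d$ members.*
2. *(Assouad [7]) The dual class, consisting of the maps $\phi\mapsto\phi(x)$, has VC dimension less than $2^{d+1}$.*

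The next lemma is Dudley's chaining argument, in a form that serves for both of our lower bounds.

**Lemma 2.3** *Let $\Phi$ be a finite class of measurable $\pm1$-valued functions on a probability space with measure $\mu$, of VC dimension at most $d$, where $d\ge1$. Let $\kappa\in\{1/2,1\}$. Suppose $\xi$ is a random linear functional on the span of $\Phi$ such that*
$$(\mathbb E|\xi(\psi)|^p)^{1/p}\le p^\kappa\|\psi\|_{L_2(\mu)}$$
*for every $\psi$ and every even $p\ge2$. Then $\mathbb E\max_{\phi\in\Phi}|\xi(\phi)|\le Cd^\kappa$.*

**Proof:** For any $N$ functions of norm at most $\rho$, the expected maximum of $|\xi|$ is at most $N^{1/p}p^\kappa\rho$. Taking the even $p$ in $(\ln N,\ln N+2]$ bounds this by $e(2+\ln N)^\kappa\rho$.

For $j\ge0$ let $\Phi_j$ be a maximal subset of $\Phi$ whose members disagree pairwise with probability more than $4^{-j}$. Then $|\Phi_0|=1$, and $\ln|\Phi_j|\le4d(j+1)$ by Lemma 2.2. Each $\phi$ is within $L_2$ distance $2^{1-j}$ of some $\pi_j\phi\in\Phi_j$. For large $j$ this distance is zero, and then $\xi(\pi_j\phi)=\xi(\phi)$ almost surely.

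The differences $\pi_j\phi-\pi_{j-1}\phi$ have norm at most $6\cdot2^{-j}$, and there are at most $e^{8d(j+1)}$ of them. Hence
$$\mathbb E\max_\phi|\xi(\phi)|\le2+\sum_{j\ge1}6e\,2^{-j}\bigl(2+8d(j+1)\bigr)^\kappa\le Cd^\kappa.\qquad∎$$

## 3 Margins in the Trace Norm

Let $\mathrm{Sym}_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms.

**Definition 3.1** *Let $\mathcal X_n=\{X\in\mathrm{Sym}_n:\|X\|\le1\}$ and $0<\gamma<1$. The family $\mathcal P_n(\gamma)$ consists of the distributions on $\mathcal X_n\times\{\pm1\}$ for which some $W\in\mathrm{Sym}_n$ with $\|W\|_1\le1$ satisfies $y\langle W,X\rangle\ge\gamma$ almost surely.*

For diagonal matrices this is the margin of Winnow. It is known that passing to all symmetric matrices costs the data-dependent analysis nothing [1], and we recall why. The matrix Khintchine inequality [25] gives
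$$\mathbb E\sup_{\|W\|_1\le1}\sum_{i=1}^m\sigma_i\langle W,X_i\rangle=\mathbb E\Bigl\|\sum_{i=1}^m\sigma_iX_i\Bigr\|\le\sqrt{2m\ln(2n)}.\tag{1}$$
If the $X_i$ are $\gamma$-shattered, the left side is at least $\gamma m$. So the fat-shattering dimension is at most $2\ln(2n)/\gamma^2$, and Theorem 3.9 of [23] applies.

One can also insert (1) in the Rademacher form of the margin bound [18]. With probability $1-\delta$, every $W$ with $\|W\|_1\le1$ and margin $\gamma$ on $m$ independent examples then has error at most
$$C\left(\frac1\gamma\sqrt{\frac{\ln(2n)}m}+\sqrt{\frac{\ln(2/\delta)}m}\right).\tag{2}$$
In particular $D_k(\mathcal P_n(\gamma),\epsilon)=0$ once $k\ge C\ln(2n)/(\gamma\epsilon)^2$, since the rule can output a single classifier.

Without any examples, dimension of order $\sqrt n$ is enough. The construction is a linear counterpart of Raz's $O(\sqrt n)$ protocol for deciding whether a vector lies in a subspace [21].

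**Proposition 3.2** *For $0<\epsilon<1$ we have $D_0(\mathcal P_n(\gamma),\epsilon)\le C\sqrt n/(\gamma^2\epsilon)$.*

**Proof:** Let $q=\lceil\sqrt n\rceil$ and $L=\lceil9/(\gamma^2\epsilon)\rceil$. Draw $q\times n$ matrices $A_l,B_l$, $l\le L$, with independent $N(0,1/q)$ entries. Let $H$ consist of the classifiers
$$X\mapsto\mathrm{sgn}\sum_{l=1}^Ls_l^TA_lXB_l^Tt_l,\qquad s_l,t_l\in\mathbb R^q.$$
For each input this is the sign of a quadratic polynomial in $2qL$ parameters, so $\mathrm{VCdim}(H)\le CqL$ by [14].

Given $P$, we may take $W=\sum_i\lambda_iw_iw_i^T$ with unit vectors $w_i$ and $\sum_i|\lambda_i|=1$. Independently for each $l$, let $(u_l,v_l)$ equal $(w_i,\mathrm{sgn}(\lambda_i)w_i)$ with probability $|\lambda_i|$. Put $s_l=A_lu_l$ and $t_l=B_lv_l$.

For a unit vector $u$, the vector $A_l^TA_lu$ has mean $u$ and second moment matrix
$$uu^T+(\mathrm{Id}+uu^T)/q\preceq2uu^T+\mathrm{Id}/q.$$
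So for fixed $X\in\mathcal X_n$ the $L$ terms are independent, with mean $\langle W,X\rangle$ and second moment at most $4+4/q+\|X\|_F^2/q^2\le9$. By Chebyshev's inequality each point of the support is misclassified with probability at most $9/(L\gamma^2)\le\epsilon$. ∎

## 4 The Lower Bound

The hard problem will be that of learning one relevant attribute among $n$. The attributes are presented as the eigenvalues of a matrix in an unknown basis, with a little noise added.

The idea is to exchange the relevant eigenvector with an irrelevant one by a continuous rotation. The noise turns the rate at which a classifier responds into a correlation with a Gaussian variable. At each moment of the rotation, the two moving vectors are hidden in eigenspaces of large dimension, and this makes the correlation small for any class of small VC dimension.

Let $\Gamma=(G+G^T)/2$, where $G$ is an $n\times n$ matrix with independent $N(0,1)$ entries. Then $\Gamma$ is a standard Gaussian vector in $\mathrm{Sym}_n$, so $\langle B,\Gamma\rangle\sim N(0,\|B\|_F^2)$. The bound for the norm of a Gaussian matrix [11] gives
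$$\Pr\{\|\Gamma\|>3\sqrt n\}\le\Pr\{\|G\|>3\sqrt n\}\le e^{-n/2}.\tag{3}$$

The following lemma plays the part that the bound on second-level Fourier coefficients plays in [13].

**Lemma 4.1** *Let $a$ and $b$ be independent uniform unit vectors in subspaces of $\mathbb R^n$ of dimensions $r$ and $s$. Let $\Phi$ be a finite class of $\pm1$-valued Borel functions on $\mathrm{Sym}_n$ of VC dimension at most $d$, where $d\ge1$. Let $\phi$ be a random member of $\Phi$ such that $(a,b,\phi)$ is independent of $\Gamma$. Then*
$$\bigl|\mathbb E[\phi(\Gamma)\,a^T\Gamma b]\bigr|\le\frac{Cd}{\sqrt{rs}}.$$

**Proof:** For $\psi$ in the span of $\Phi$ put $B_\psi=\mathbb E[\psi(\Gamma)\Gamma]$. Bessel's inequality gives $\|B_\psi\|_F\le\|\psi\|_{L_2}$, where the norm refers to the law of $\Gamma$. By independence, the quantity to be bounded is at most $\mathbb E\max_{\psi\in\Phi}|a^TB_\psi b|$.

For even $p$ and any vector $v$ we have $\mathbb E(a^Tv)^p\le(p/r)^{p/2}|v|^p$, and likewise for $b$ with $s$ in place of $r$. Let $B$ be a matrix with rows $B_i$. Minkowski's inequality gives
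$$(\mathbb E|Bb|^p)^{2/p}\le\sum_i\bigl(\mathbb E(B_ib)^p\bigr)^{2/p}\le\frac ps\|B\|_F^2.$$
Hence $(\mathbb E|a^TBb|^p)^{1/p}\le p\|B\|_F/\sqrt{rs}$. Now apply Lemma 2.3 with $\kappa=1$ and $\xi(\psi)=\sqrt{rs}\,a^TB_\psi b$. ∎

For $x\in\{\pm1\}^n$ let $\Lambda_x$ be the diagonal matrix with diagonal $x$. For $I\subseteq\{1,\dots,n\}$ let $O(I)$ be the group of orthogonal matrices that fix every basis vector $e_i$ with $i\notin I$. In the application, $I$ will be the set of attributes that the pilot sample has not distinguished from the relevant one.

**Lemma 4.2** *Let $1\in I$, $0<\alpha\le1$, $\tau>0$ and $d\ge1$. Let $\Psi$ be a finite set of $\pm1$-valued Borel functions on $\mathrm{Sym}_n$. Suppose that to each orthogonal $U$ we assign, measurably, a class $H_U\subseteq\Psi$ of VC dimension at most $d$ and a member $h_U\in H_U$. Suppose also that*
$$H_{UT}=H_U\quad\text{for all }T\in O(I).$$
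*If $U$ is Haar distributed, $x$ is uniform on $\{\pm1\}^n$, and $U,x,\Gamma$ are independent, then*
$$\mathbb E\bigl[x_1\,h_U(\alpha U\Lambda_xU^T+\tau\Gamma)\bigr]\le\frac1{\sqrt{|I|}}+\frac8{|I|}+\frac{Cd}{\tau|I|}.$$

Only the class is assumed to be invariant. The hypothesis $h_U$ may depend on all of $U$.

**Proof:** For $B\in\mathrm{Sym}_n$ define
$$g(B)=\mathbb E\,h_U(\alpha UBU^T+\tau\Gamma).$$
Fix $x$, and split $I$ into $I_+=\{i\in I:x_i=x_1\}$ and $I_-=I\setminus I_+$. Write $x^j$ for $x$ with coordinates $1$ and $j$ exchanged. We first show that for $j\in I_-$,
$$|g(\Lambda_{x^j})-g(\Lambda_x)|\le\frac{Cd}{\tau\sqrt{|I_+||I_-|}}.\tag{4}$$

Let $K=e_je_1^T-e_1e_j^T$, and let $R_\theta=\exp(\theta K)\in O(I)$ be the corresponding rotation. Put $f(\theta)=g(R_\theta\Lambda_xR_\theta^T)$, so that $f(0)=g(\Lambda_x)$ and $f(\pi/2)=g(\Lambda_{x^j})$. Since $x_j=-x_1$,
$$\frac{d}{d\theta}R_\theta\Lambda_xR_\theta^T=R_\theta(K\Lambda_x-\Lambda_xK)R_\theta^T=2x_1R_\theta(e_1e_j^T+e_je_1^T)R_\theta^T.$$
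For any bounded Borel function $h$ and smooth path $M_\theta$, differentiating the Gaussian density gives
$$\frac d{d\theta}\mathbb E\,h(M_\theta+\tau\Gamma)=\frac1\tau\mathbb E\bigl[h(M_\theta+\tau\Gamma)\langle M_\theta',\Gamma\rangle\bigr].$$
In our case this derivative is bounded uniformly in $U$, so we may average it over $U$. With $V=UR_\theta$, which is again Haar distributed, we obtain
$$f'(\theta)=\frac{4\alpha x_1}\tau\,\mathbb E\Bigl[h_{VR_{-\theta}}(\alpha V\Lambda_xV^T+\tau\Gamma)\,(Ve_1)^T\Gamma\,(Ve_j)\Bigr].\tag{5}$$

Represent $V$ as $V_0T_+T_-$, where the three factors are independent and Haar distributed on $O(n)$, $O(I_+)$ and $O(I_-)$. Condition on $V_0$, and observe the following.

- Both $T_+$ and $T_-$ commute with $\Lambda_x$. So $M=\alpha V\Lambda_xV^T=\alpha V_0\Lambda_xV_0^T$ is a fixed matrix.
- We have $T_+T_-R_{-\theta}\in O(I)$. So $h_{VR_{-\theta}}$ belongs to the fixed class $H_{V_0}$.
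- The vectors $Ve_1=V_0T_+e_1$ and $Ve_j=V_0T_-e_j$ are independent uniform unit vectors in fixed subspaces of dimensions $|I_+|$ and $|I_-|$.

Lemma 4.1 therefore applies to the class $\{\Gamma\mapsto h(M+\tau\Gamma):h\in H_{V_0}\}$. It bounds the absolute value of the expectation in (5) by $Cd/\sqrt{|I_+||I_-|}$. Integrating over $0\le\theta\le\pi/2$ proves (4).

Now let $x$ be uniform, and let $J$ be uniform on $I$ and independent of $x$. The vector $x^J$ is uniform and its first coordinate is $x_J$. Thus
$$\mathbb E[x_1g(\Lambda_x)]=\mathbb E[x_Jg(\Lambda_{x^J})]\le\mathbb E[x_Jg(\Lambda_x)]+\mathbb E|g(\Lambda_{x^J})-g(\Lambda_x)|.$$
Since $|g|\le1$, the first term on the right is at most $|I|^{-1}\mathbb E|\sum_{i\in I}x_i|\le|I|^{-1/2}$.

In the second term the difference vanishes if $J\in I_+$, and it never exceeds 2. By Chebyshev's inequality, both $|I_+|$ and $|I_-|$ are at least $|I|/4$ except with probability $4/|I|$. So (4) bounds the second term by $8/|I|+Cd/(\tau|I|)$. ∎

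We can now prove the main result.

**Theorem 4.3** *Let $n,d\ge1$, $k\ge0$ and $0<\gamma<1$. For every $(k,d)$-rule on $\mathcal X_n$ there is a distribution $P\in\mathcal P_n(\gamma)$ such that*
$$\mathbb E\,\mathrm{er}_P(H)\ge\frac12-\frac{C\,2^kd}{(1-\gamma)\sqrt n}.$$
*The margin of $P$ is attained by a weight matrix $uu^T$ with $u$ a unit vector.*

**Proof:** Put $\beta=(1-\gamma)/2$, $\alpha=1-\beta$ and $\tau=\beta/(6\sqrt n)$. Let $\mathcal N\subseteq\mathcal X_n$ be a finite $\beta/2$-cover of $\mathcal X_n$ in the spectral norm, and let $\rho:\mathrm{Sym}_n\to\mathcal N$ be a Borel nearest point map. For an orthogonal matrix $U$, let $Q_U$ be the law of
$$(\rho(Z),x_1),\qquad Z=\alpha U\Lambda_xU^T+\tau\Gamma,$$
with $x$ uniform on $\{\pm1\}^n$. Let $P_U$ be the law of the same pair conditioned on $\|\Gamma\|\le3\sqrt n$.

On this event $\|\tau\Gamma\|\le\beta/2$. So $Z\in\mathcal X_n$ and $\|\rho(Z)-\alpha U\Lambda_xU^T\|\le\beta$. With $u=Ue_1$ it follows that
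$$x_1\,u^T\rho(Z)u\ge\alpha-\beta=\gamma.$$
Hence $P_U\in\mathcal P_n(\gamma)$. By (3), $P_U$ and $Q_U$ are within $e^{-n/2}$ in total variation. Replacing one by the other, both in the pilot sample and in the error, changes the expected error by at most $(k+1)e^{-n/2}\le2^k/\sqrt n$. It therefore suffices to prove the stated bound for $Q_U$, on average over a Haar distributed $U$.

Generate the pilot sample from $U$ and independent pairs $(x^{(l)},\Gamma^{(l)})$, $l\le k$. Condition on these pairs and on the seed. The matrix $U$ remains Haar distributed. Let $H_U$ be the class chosen by the rule, composed with $\rho$, and put
$$I=\{i:x_i^{(l)}=x_1^{(l)}\text{ for all }l\le k\}.$$
Every $T\in O(I)$ commutes with each $\Lambda_{x^{(l)}}$. So $UT$ and $U$ produce the same pilot sample, and $H_{UT}=H_U$.

Let $h_U\in H_U$ come from a hypothesis of least error under $Q_U$. Break ties by a fixed ordering of the finitely many functions on $\mathcal N$, which makes the choice measurable. The left side of the inequality in Lemma 4.2 is then the average over $U$ of $1-2\,\mathrm{er}_{Q_U}(H)$.

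Finally remove the conditioning. The variable $|I|-1$ is binomial with parameters $n-1$ and $2^{-k}$, so
$$\mathbb E\frac1{|I|}=\frac{1-(1-2^{-k})^n}{n2^{-k}}\le\frac{2^k}n.$$
By Lemma 4.2 and Jensen's inequality,
$$\mathbb E\bigl[1-2\,\mathrm{er}_{Q_U}(H)\bigr]\le\sqrt{\frac{2^k}n}+\frac{8\cdot2^k}n+\frac{Cd\,2^k}{\tau n}\le\frac{C\,2^kd}{(1-\gamma)\sqrt n}.\qquad∎$$

## 5 Consequences for Structural Risk Minimization

Combining Theorem 4.3 with Proposition 3.2 and the bound (2) gives the following.

**Corollary 5.1** *Fix $0<\gamma<1$ and $0<\epsilon<1/2$, and write $D_k=D_k(\mathcal P_n(\gamma),\epsilon)$. As $n\to\infty$:*

1. *$D_0=\Theta(\sqrt n)$;*
2. *for each fixed $0<a<1/2$, we have $D_k=\Omega(n^a)$ whenever $k\le(1/2-a)\log n$;*
3. *$D_k=0$ for some $k=O(\log n)$.*

The theorem also yields statements that hold with high probability.

**Corollary 5.2** *Let $0<\eta<1/2$ and $d\ge1$, and put*
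$$\Delta=\frac{C\,2^kd}{\eta(1-\gamma)\sqrt n}.$$

1. *For every $(k,d)$-rule there is $P\in\mathcal P_n(\gamma)$ such that, with probability at least $1-\Delta$, every $h\in H$ has $\mathrm{er}_P(h)>1/2-\eta$.*
2. *For every way of choosing a prior on classifiers from $k$ examples there is $P\in\mathcal P_n(\gamma)$ such that, with probability at least $1-\Delta$, the classifiers with $\mathrm{er}_P(h)\le1/2-\eta$ have prior mass less than $2^{-d}$.*

**Proof:** Adjoin the two constant classifiers to $H$. This raises its VC dimension by at most two and makes $1/2-\mathrm{er}_P(H)$ nonnegative. The first part follows from Theorem 4.3 and Markov's inequality.

For the second part, let $H$ consist of $2^d$ independent draws from the prior. If the mass in question is at least $2^{-d}$, then $H$ contains such a classifier with probability at least $1/2$. Apply the first part and double the constant. ∎

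The SRM bound for $m$ examples [23, Theorem 2.3] applies only to levels $d\le m$. Fix the margin and take $d=m$ in the first part. If $2^km=o(\sqrt n)$, then on some large margin distribution, with probability tending to one, every hypothesis to which that bound applies has error at least $1/2-o(1)$.

The second part bears on the closing remarks of [23], where a large Euclidean margin is viewed as a guarantee that good classifiers occupy a large volume. For the trace norm margin no prior, even one fitted to $\frac14\log n$ examples, guarantees a volume larger than $\exp(-\Omega(n^{1/4}))$.

There is also a separation in terms of the margin alone. Let $\mathcal P_{n,p}(\gamma)$ be defined as in Definition 3.1, but with inputs of Schatten $p$-norm at most one and weights of dual norm at most one. For $2\le p<\infty$ the analogue of (1) has right side $C\sqrt{pm}$ [24]. So the fat-shattering dimension is $O(p/\gamma^2)$ in every dimension.

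**Corollary 5.3** *If $2\le p<\infty$, $0<\gamma\le1/2$ and $n\ge(2\gamma)^{-p}$, then*
$$D_0(\mathcal P_{n,p}(\gamma),1/4)\ge c\,(2\gamma)^{-p/2}.$$

**Proof:** Let $r=\lfloor(2\gamma)^{-p}\rfloor$. Multiplying the inputs by $r^{-1/p}\ge2\gamma$ and padding with zeros carries $\mathcal P_r(1/2)$ into $\mathcal P_{n,p}(\gamma)$. A single classifier cannot serve both a distribution and its reversal of labels, so $D_0\ge1$. Now apply Theorem 4.3 in dimension $r$. ∎

## 6 Large Margin Hyperplanes in Normed Spaces

We now ask in which spaces a hierarchy chosen in advance can achieve any dimension-free guarantee. Throughout this section $\mathcal B$ is a real Banach space, $0<\gamma<1$ and $0<\epsilon<1/2$.

**Definition 6.1** *The family $\mathcal P_{\mathcal B}(\gamma)$ consists of the distributions on $\mathcal B\times\{\pm1\}$ for which there are a centre $x_0\in\mathcal B$ and a functional $w$ with $\|w\|\le1$ such that, almost surely,*
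$$\|x-x_0\|\le1\quad\text{and}\quad y\,w(x-x_0)\ge\gamma.$$
*We write $D(\mathcal B)=D_0(\mathcal P_{\mathcal B}(\gamma),\epsilon)$.*

The space has *type 2* if $\mathbb E\|\sum_i\sigma_iz_i\|\le T_2(\sum_i\|z_i\|^2)^{1/2}$ for some constant $T_2$ and all finite sequences $(z_i)$. It has *cotype 2* if the reverse inequality holds with some constant.

In a space of type 2, margin bounds have the same form as in Hilbert space [15]. The unknown centre causes no difficulty. After subtracting the first input from the others, we have affine functions on a ball of radius 2 about the origin, and (2) holds with $T_2$ in place of $\sqrt{\ln(2n)}$.

Our necessary condition rests on the following lemma.

**Lemma 6.2** *If $\Phi$ is a class of $\pm1$-valued functions on $\{\pm1\}^N$ of VC dimension at most $d$, then*
$$\sum_{i=1}^N\max_{\phi\in\Phi}\bigl(\mathbb E[\sigma_i\phi(\sigma)]\bigr)^2\le C2^d.$$

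**Proof:** Let $\phi_i$ attain the $i$th maximum, and put $a_i=\mathbb E[\sigma_i\phi_i(\sigma)]$. We may assume $a\ne0$. Then
$$|a|^2=\mathbb E\sum_ia_i\sigma_i\phi_i(\sigma)\le\mathbb E\max_{x\in\{\pm1\}^N}\sum_ia_i\sigma_i\phi_i(x).$$
By Lemma 2.2 the maps $i\mapsto\phi_i(x)$ form a class of VC dimension less than $2^{d+1}$. Give the index $i$ mass $a_i^2/|a|^2$, and put $\xi(\psi)=|a|^{-1}\sum_ia_i\sigma_i\psi(i)$. Khintchine's inequality verifies the hypothesis of Lemma 2.3 with $\kappa=1/2$. Hence $|a|^2\le C2^{d/2}|a|$. ∎

The next proof again moves an input across the margin in steps hidden by noise, this time by translation. Averaging over translations is familiar from the theory of embeddings and sketches of norms [2, 5]. Hiding one large coordinate among many small ones is familiar from lower bounds for data streams [9].

**Theorem 6.3** *Suppose $D(\mathcal B)\le d<\infty$, and put $\eta=1/2-\epsilon$. Then $\mathcal B$ has cotype 2. More precisely, for all $z_1,\dots,z_N\in\mathcal B$,*
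$$\Bigl(\sum_i\|z_i\|^2\Bigr)^{1/2}\le\frac{C\,2^{d/2}}{(1-\gamma)\eta^2}\;\mathbb E\Bigl\|\sum_i\sigma_iz_i\Bigr\|.$$
*Moreover, for large enough $N$ there are no unit vectors $z_1,\dots,z_N$ satisfying*
$$\Bigl\|\sum_ia_iz_i\Bigr\|\ge\gamma\sum_i|a_i|\quad\text{for all }a\in\mathbb R^N.\tag{6}$$

**Proof:** Let $H$ be the random class witnessing $D(\mathcal B)\le d$. Put $\beta=(1-\gamma)/3$, $Z=\sum_i\sigma_iz_i$ and $Z_i=Z-\sigma_iz_i$. Assume that the $z_i$ are nonzero, and scale them so that $\mathbb E\|Z\|=\beta\eta/2$. By Jensen's inequality, both $\|z_i\|$ and $\mathbb E\|Z_i\|$ are at most $\beta\eta/2$. We can therefore choose positive integers $L_i$ with
$$1-2\beta\le L_i\|z_i\|\le1-\beta.$$

For $x_0\in\mathcal B$, let $Q$ be the law of $(x_0+yL_iz_i+Z_i,\;y)$, where $y$ is an independent uniform sign. The event $\|Z_i\|\le\beta$ has probability at least $1-\eta/2$. Conditioned on it, $Q$ belongs to $\mathcal P_{\mathcal B}(\gamma)$, as is seen by taking $w$ to be a norming functional of $z_i$. Hence $\mathbb E\,\mathrm{er}_Q(H)\le1/2-\eta/2$, that is,
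$$\mathbb E\max_{h\in H}\mathbb E_Q[y\,h(x)]\ge\eta.\tag{7}$$

For $v\in\mathcal B$ define
$$m_i(v)=\max_{h\in H}\bigl|\mathbb E_\sigma[\sigma_ih(v+Z)]\bigr|\in[0,1].$$
Fix $h\in H$ and put $g(s)=\mathbb E_\sigma h(x_0+sz_i+Z_i)$. Let $s$ run over the $L_i$ values $-L_i+1,-L_i+3,\dots,L_i-1$. Then
$$\mathbb E_Q[y\,h(x)]=\frac{g(L_i)-g(-L_i)}2=\sum_s\frac{g(s+1)-g(s-1)}2=\sum_s\mathbb E_\sigma[\sigma_ih(x_0+sz_i+Z)].$$
Together with (7), this gives $\eta\le\sum_s\mathbb E\,m_i(x_0+sz_i)$ for every $x_0$ and $i$.

Now take $x_0=\sum_jt_jz_j$, with $t$ uniform on $\{1,\dots,M\}^N$ and independent of $H$. Shifting $t_i$ by $s$ changes the law of $t$ by at most $L_i/M$ in total variation. Therefore
$$\mathbb E\,m_i(x_0)\ge\frac\eta{L_i}-\frac{L_i}M\ge\eta\|z_i\|-\frac{L_i}M.$$
Lemma 6.2 gives $\sum_im_i(x_0)^2\le C2^d$ for every $H$ and $x_0$. By Jensen's inequality the same bound holds for $\sum_i(\mathbb E\,m_i(x_0))^2$. Letting $M\to\infty$ yields $\eta^2\sum_i\|z_i\|^2\le C2^d$. In view of the scaling, this is the first claim.

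Suppose finally that (6) holds. By the Hahn–Banach theorem, for every sign vector $\sigma$ there is $w$ with $\|w\|\le1$ and $w(z_i)=\gamma\sigma_i$. So the uniform distribution on the pairs $(z_i,\sigma_i)$ lies in $\mathcal P_{\mathcal B}(\gamma)$. Averaging over $\sigma$ and applying Lemma 2.3 gives
$$2\eta\le\mathbb E\max_{h\in H}\frac1N\sum_i\sigma_ih(z_i)\le C\sqrt{\frac{d+1}N},$$
which bounds $N$. ∎

In the other direction, random projection extends a little beyond Hilbert space by the standard use of stable random variables.

**Proposition 6.4** *If $\mathcal B$ is isomorphic to a subspace of some $L_p(\mu)$ with $1<p\le2$, then $D(\mathcal B)<\infty$.*

**Proof:** The function $\exp(-\|x\|_p^p)$ is positive definite on $L_p(\mu)$. So there is a random linear functional $g$ on $\mathcal B$, defined through a Hamel basis, such that $g(x)$ is a symmetric $p$-stable variable of scale $\|x\|_p$. Fix $1<r<s<p$. After rescaling $g$, there is a constant $\lambda$ with
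$$\|x\|\le\|g(x)\|_{L_r}\le\|g(x)\|_{L_s}\le\lambda\|x\|.$$
Take $q$ independent copies $g_1,\dots,g_q$, and let $H$ consist of the signs of affine functions of $(g_1(x),\dots,g_q(x))$. Its VC dimension is at most $q+1$.

Let $w$ and $x_0$ be as in Definition 6.1, and let $r'$ be the exponent conjugate to $r$. By the Hahn–Banach theorem there is a random variable $v$ with $\|v\|_{L_{r'}}\le1$ and $w(x)=\mathbb E[v\,g(x)]$ for all $x$. Define $t\in(1,2)$ by $1/t=1/r'+1/s$. Hölder's inequality gives $\|v\,g(x-x_0)\|_{L_t}\le\lambda$ for every $x$ in the support.

For independent centred variables, $\mathbb E|\sum_lY_l|^t\le2\sum_l\mathbb E|Y_l|^t$ by [8]. Let $v_l$ be the copy of $v$ that accompanies $g_l$. By Markov's inequality, the classifier $\mathrm{sgn}\sum_lv_l\,g_l(x-x_0)$ errs on each point of the support with probability at most $2(2\lambda/\gamma)^tq^{1-t}$. This is at most $\epsilon$ for large $q$. ∎

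Kwapień [19] proved that a space of type 2 and cotype 2 is isomorphic to a Hilbert space. By a theorem of Pisier [20], a space in which (6) is impossible for some $N$ and some $\gamma<1$ has type 2 whenever its dual has cotype 2. These give our characterizations.

**Corollary 6.5** *Whatever the values of $0<\gamma<1$ and $0<\epsilon<1/2$:*

1. *If $\mathcal B$ has type 2, then $D(\mathcal B)$ is finite if and only if $\mathcal B$ is isomorphic to a Hilbert space.*
2. *For any Banach space, $D(\mathcal B)$ and $D(\mathcal B^*)$ are both finite if and only if $\mathcal B$ is isomorphic to a Hilbert space.*
3. *For $1\le p\le\infty$, $D(\ell_p)$ is finite if and only if $1<p\le2$.*

**Proof:** In each case finiteness follows from Proposition 6.4. For the converse in the first part, combine Theorem 6.3 with Kwapień's theorem. In the second part, Theorem 6.3 and Pisier's theorem show that $\mathcal B$ has type 2, so the first part applies. In the third part, the unit vectors of $\ell_1$ satisfy (6), and those of $\ell_p$ violate cotype 2 when $p>2$. ∎

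In $\ell_4$, for example, the margin bound has the same form as in Euclidean space. Yet for every random class of bounded VC dimension and every $\eta>0$, some large margin distribution makes the expected error of its best member exceed $1/2-\eta$.

## 7 Conclusions

We have shown that data-dependent hierarchies can be necessary even for linear classifiers, and even against hierarchies of arbitrary classifiers chosen at random. For a fixed trace norm margin they reduce the sample size needed by SRM from order $\sqrt n$ to order $\log n$. A pilot sample of $k$ examples recovers at most a factor of order $2^k$. Among spaces of type 2, with the centre of the inputs unknown, Hilbert space is the only one in which the data can be ignored when the hierarchy is chosen.

Several questions remain. We have located the number of pilot examples at which the dimension collapses only up to a constant factor. We have not shown that $2^{-k}$ is the exact rate, nor found the best dependence on $\gamma$.

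Outside the cases of Corollary 6.5 there is a gap between Theorem 6.3 and Proposition 6.4. We do not know whether $D(\mathcal B)<\infty$ forces $\mathcal B$ to embed in some $L_p$ with $1<p\le2$.

Finally, the proof of Theorem 6.3 depends on the centre being unknown, whereas Theorem 4.3 and Corollary 5.3 concern balls about the origin. It is open whether $D_0$ can be infinite for inputs in the unit ball about the origin of a uniformly convex space.
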